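# Representative Samples of Partial Functions

Claude

*Autonomous unpublished manuscript*

A finite subset of a function $\phi$ is "representative" if all of its shortest programs compute extensions of $\phi$. Schubert proved in 1974 that a function with an $n$-bit program has a representative sample of fewer than $2^{n+1}$ elements. It is shown here that on any optimal machine, a partial recursive function computed *exactly* (domain included) by an $n$-bit program has a representative sample of $O(2^n\log n/\sqrt n)$ elements. The condition on the domain cannot be dropped: on every such machine, some decision tables with $n$-bit programs require $\Omega(2^n)$ elements. When arguments have at most $m$ bits, the saving can be exponential. Suppose that the machine is optimal for total functions, and that a program which halts on one argument halts on all arguments of no greater length. Then every irredundant representative sample of a table of minimal program length $n$ has $O(2^{n-n^2/(9(m+n))})$ elements. Conversely, when $n$ and $m/n$ are large, some tables require $2^{n-O((n^2/m)\log(m/n)+\log n)}$ elements.

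## 1. Introduction

A learner who always adopts a shortest program consistent with the data can be taught any programmable function from finitely many examples. This is the main theorem of Schubert (1974), who called such a set of examples a representative sample. His proof spends one example on each incorrect program which is short enough to compete. The resulting bound, fewer than $2^{n+1}$ examples for a function with an $n$-bit program, holds on every machine and for partial as well as total functions.

The same quantity has since been studied as a variant of the teaching dimension of Goldman and Kearns (1995); see Balbach (2008) and Gao et al. (2017). The closest general bound is due to Kushilevitz et al. (1996): among $N$ distinct total decision functions, $O(\sqrt N)$ examples suffice *on the average* to distinguish one from the rest. Hernández-Orallo and Telle (2018) applied this to shortest programs to obtain bounds in expectation. These results rely on the fact that two distinct total functions disagree somewhere, which fails for partial functions. It may be asked, therefore, whether Schubert's bound can be improved in his own setting, once the machine is required to encode programs economically. No such improvement, and no matching lower bound, appears to have been published.

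It is shown in Section 3 that on every optimal machine the bound can be divided by about $\sqrt n/\log n$, provided that the $n$-bit program has exactly the domain of the function. In Section 4 it is found that without this proviso the order $2^n$ is correct on every optimal machine. Thus Schubert's distinction between strict programs and programs in general affects the order of magnitude of the answer.

The examples of Section 4 have very long arguments, and Section 5 takes up the dependence on argument length $m$. The upper bound there is confined to machines which are optimal for total functions and whose programs produce complete tables. On such machines the exponent $n$ can be reduced by a fixed fraction when $m=O(n)$, but not when $m/n\to\infty$.

## 2. Samples and Optimal Machines

Programs and arguments are binary strings, and $|x|$ is the length of $x$. A *machine* $M$ is an algorithm which, given a program $x$, computes a partial function $\phi_x$. The number of elements of $S$ is written $\#S$, and $\log$ is to the base 2. The first definition follows Schubert.

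DEFINITION. A string $x$ is a *program for* $\phi$ if $\phi\subseteq\phi_x$, and a *strict program for* $\phi$ if $\phi=\phi_x$. The least length of a program for $\phi$ is $K(\phi)$, and programs for $\phi$ of that length are *minimal*. A *sample* of $\phi$ is a finite subset of it. A sample is *representative* if each of its minimal programs is a program for $\phi$, and *critical* if in addition no proper subset of it is representative. A pair $\langle y,z\rangle$ *eliminates* $x$ if $\phi_x(y)$ is undefined or differs from $z$.

DEFINITION. $M$ is *optimal* if for each machine $M'$ there is a constant $c$ such that $K^M(\phi)\le K^{M'}(\phi)+c$ for all $\phi$ programmable on $M'$. It is *weakly optimal* if this is required only for total $\phi$.

The usual universal machines of Kolmogorov complexity are optimal. Constants below may depend on $M$.

*Remarks.* (i) If $\xi$ is a representative sample of $\phi$, then $K(\xi)=K(\phi)$.

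(ii) Let $K(\phi)\le n$. A sample is representative if it eliminates every program of length at most $n$ which is not a program for $\phi$. Fewer than $2^{n+1}$ pairs suffice for this.

(iii) Let $\xi$ be a critical sample of $\phi$, and let $K(\phi)=n$. For each $e\in\xi$, some minimal program $x_e$ for $\xi-\{e\}$ is not a program for $\phi$. Since $|x_e|\le n$, it cannot be a program for $\xi$. Thus $e$ is the only element of $\xi$ which eliminates $x_e$, the $x_e$ are distinct, and $\#\xi<2^{n+1}$. This remark and the preceding one amount to Schubert's Theorems 1 and 2.

(iv) Some hypothesis on $M$ is needed for any improvement. Suppose that for each $n$ one $n$-bit program computes the constant $n$, while each of the others differs from that constant at a single argument of its own. Then the constant requires $2^n-1$ examples.

## 3. Representative Samples of Partial Recursive Functions

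THEOREM 1. *If $M$ is optimal, there is a constant $c$ such that for $n\ge2$, every function with a strict program of at most $n$ bits has a representative sample of at most $c\,2^n\log n/\sqrt n$ elements.*

If $\phi_x$ requires a large sample, then many short programs nearly agree with it. Functions of this kind will be sorted into groups within which disagreement is rare, so that one program can serve many of them. This gives $\phi_x$ a program appreciably shorter than $n$ bits, to which Remark (ii) applies. The difficulty is that the sorting must be effective, although the domains of the functions can only be enumerated.

Fix a large $n$. Let $\Omega$ be the set of programs of length at most $n$, let $N=\#\Omega$, and call $\mu(S)=\#S/N$ the *measure* of $S\subseteq\Omega$. Put

$$\lambda=\lceil\log n\rceil,\qquad a=\lfloor\sqrt n/(5\lambda)\rfloor,\qquad h=a\lambda,\qquad \beta=1/(ah),\qquad q=g^2,$$

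where $g$ is the least prime with $g\ge n^5$. Then $h\le\sqrt n$, $1/\beta\le n$, and $n^{10}\le q\le4n^{10}$.

The sorting is done by the following lemma. Its recursive plan is modelled on the on-line graph coloring algorithms of Lovász, Saks, and Trotter (1989) and Kierstead (1998).

LEMMA 1. *For large $n$ there is an algorithm, uniform in $n$, which receives subsets of $\Omega$ one at a time and assigns each on arrival to a group, with the following properties. (Repetitions of a set count as different members.)*

(a) *No group has more than $q$ members.*

(b) *After $A$ arrivals there are at most $2A/q+2^{n/2}$ nonempty groups.*

(c) *If $R$ is contained in a member of a group and $\mu(R)\ge5/a$, then fewer than $h$ members $V$ of that group satisfy $\mu(R\cap V)\le\beta$.*

*Proof.* Let $\ell=n^4q^h$ and $b_j=(3q\ell)^j$. For large $n$,

$$\log b_a\le a(h+2)\log q\le12a^2\lambda^2<n/2.$$

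A procedure $\Pi(j,W)$ will be defined for $0\le j\le a$ and $W\subseteq\Omega$ with $\mu(W)\le j/a$. The required algorithm is $\Pi(a,\Omega)$. The procedure $\Pi(0,\varnothing)$ simply fills one group after another to size $q$.

For $j\ge1$, the procedure keeps $P=2q\ell b_{j-1}$ groups open, all initially empty. A *gap* of a group is a set of measure at least $1/a$ obtained by removing from $W$ the union of fewer than $h$ of its members (possibly none). The group *admits* $V$ if $\mu(V\cap H)>\mu(H)/a$ for each of its gaps $H$. Otherwise it *refuses* $V$. An open group has at most $q^h$ gaps, so there are at most $Pq^h\le2^n$ gaps altogether.

*Claim.* There is a list of at most $\ell$ gaps such that every $V\subseteq\Omega$ refused by at least half of the open groups satisfies

$$\mu(V\cap H)\le3\mu(H)/a\tag{1}$$

for some listed $H$.

To prove this, draw $w=na^4$ independent uniform points from a nonempty $V$. By the inequality of Hoeffding (1963), the fraction falling in a given gap $H$ differs from $\mu(V\cap H)/\mu(V)$ by more than $a^{-2}$ with probability at most $2e^{-2n}$. Hence some $w$-tuple is accurate for all gaps. Fix one, and call it together with $\#V$ the *type* of $V$. The empty set has a type of its own. There are at most $2^{(n+1)(w+1)}<2^{n^4}$ types, and sets $V,V'$ of the same type satisfy

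$$|\mu(V\cap H)-\mu(V'\cap H)|\le2a^{-2}\le2\mu(H)/a$$

for every gap $H$.

Among the sets refused by at least half of the groups, select one of each type that occurs. By averaging, some group refuses at least half of the selected sets. Choose that group, discard the sets it refuses, and repeat. After at most $n^4$ choices no set remains. List all gaps of the chosen groups. Each selected $V'$ has $\mu(V'\cap H)\le\mu(H)/a$ for some listed $H$, and (1) follows for all sets of its type. This proves the claim. A suitable list can be found by exhaustive search.

The procedure now works in rounds. At the start of a round it computes such a list and starts a fresh copy of $\Pi(j-1,W-H)$ for each listed $H$. An arriving $V$ which satisfies (1) for some listed $H$ is passed, unaltered, to one corresponding copy. Any other $V$ is placed in an open group which admits it and has received no member in this round. The round ends after $P/2$ such direct placements, and groups with $q$ members are then closed and replaced by empty ones. A direct placement is always possible, since fewer than $P/2$ groups refuse $V$ as they stood at the start of the round, and fewer than $P/2$ have changed since. Property (a) is clear.

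For (b), it is shown by induction that $\Pi(j,W)$ and its descendants use at most $2A/q+b_j$ groups on $A$ arrivals. This holds for $j=0$. If $j\ge1$ and $A_0$ arrivals are placed directly, at most $1+2A_0/P$ rounds are begun. The number of groups is therefore at most

$$P+\frac{A_0}{q}+\frac{2(A-A_0)}{q}+\ell\Bigl(1+\frac{2A_0}{P}\Bigr)b_{j-1}
=\frac{2A}{q}+P+\ell b_{j-1}\le\frac{2A}{q}+b_j .$$

For (c), let the group be kept by a copy of $\Pi(j,W)$, and let $R\subseteq V$ for a member $V$. The set $\Omega-W$ is a disjoint union of gaps, one for each time $V$ was passed down, and each satisfies (1). Hence $\mu(V-W)\le3/a$ and $\mu(R\cap W)\ge2/a$. In particular $j\ge1$.

Suppose that members $V_1,\dots,V_h$, in order of arrival, all satisfy $\mu(R\cap V_i)\le\beta$. For $0\le i\le h$, the set $G_i=W-(V_1\cup\dots\cup V_i)$ has measure at least $2/a-h\beta=1/a$. So $G_{i-1}$ was a gap when $V_i$ was admitted, and $\mu(G_i)<(1-1/a)\mu(G_{i-1})$. But then $\mu(G_h)<e^{-\lambda}\le1/a$, a contradiction. ∎

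*Proof of Theorem 1.* By Remark (ii), only large $n$ need be considered. Call $R\subseteq\Omega$ a *jury* for a function $\psi$ if $\mu(R)\ge5/a$ and each pair in $\psi$ eliminates a part of $R$ of measure at most $\beta/2$. If $R$ is a jury for a finite $\psi$, this can be confirmed by running the programs long enough.

Call $x\in\Omega$ *hard* if $\phi_x$ has no representative sample of at most $4/\beta+5N/a$ elements. This number is $O(2^n\log n/\sqrt n)$. It suffices to show that for hard $x$,

$$K(\phi_x)\le n-\log n+O(1),\tag{2}$$

since Remark (ii) then supplies a representative sample of $O(2^n/n)$ elements.

*Step 1: Existence of juries.* Let $x$ be hard and let $\sigma$ be a sample of $\phi_x$ with at most $2/\beta$ elements. Then the set $R$ of programs in $\Omega$ for $\sigma$ contains a jury for $\phi_x$.

Indeed, as long as some pair of $\phi_x$ eliminates a part of $R$ of measure greater than $\beta/2$, add the pair to $\sigma$ and remove that part from $R$. This stops within $2/\beta$ steps. If now $\mu(R)<5/a$, one further pair for each member of $R$ which is not a program for $\phi_x$ gives a representative sample, contrary to hardness. So the final $R$ is a jury.

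*Step 2: An effective construction.* Every $x\in\Omega$, hard or not, passes through a succession of *episodes*. An episode $u$ of $x$ has a fixed set $V_u\subseteq\Omega$ and a growing function $\psi_u\subseteq\phi_x$, initially empty. Once $\psi_u$ is nonempty, the episode also has a current jury $R_u\subseteq V_u$ for $\psi_u$. Neither $\psi_u$ nor $R_u$ changes after $u$ ends.

The first episode of each $x$ has $V_u=\Omega$. Whenever an episode begins, its set is given to the algorithm of Lemma 1, which thereby assigns the episode to a group. An ended episode $v$ *blocks* an episode $u$ of the same group if $R_v$ is defined and $\mu(R_v\cap V_u)\le\beta$.

At stage $t=1,2,\dots$, take each $x$ in turn, with current episode $u$. Apply the first of the following rules, if any, whose condition is confirmed by computations of at most $t$ steps.

(A) There are $\langle y,z\rangle\in\phi_x$ and $D\subseteq V_u$ with $\mu(D)\ge\beta/2$, such that all programs in $D$ halt on $y$ with outputs other than $z$. End $u$ and begin an episode with set $V_u-D$.

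(B) At least $2h$ episodes block $u$. End $u$ and begin an episode with the same set $V_u$.

(C) The first pair $e$ not in $\psi_u$, in a fixed enumeration of $\phi_x$, has appeared, and some $R\subseteq V_u$ is a jury for $\psi_u\cup\{e\}$. Add $e$ to $\psi_u$ and put $R_u=R$.

Let $A$ be the number of episodes begun up to any moment. Rule (A) is used at most $2/\beta$ times for each $x$. By Lemma 1(c), each episode blocks fewer than $h$ others, so rule (B) has been used at most $hA/(2h)=A/2$ times. Thus $A\le N+2N/\beta+A/2$, and

$$A\le6N/\beta\le6nN.\tag{3}$$

In particular, every $x$ has a last episode, which never ends.

*Step 3: The last episode of a hard program.* Let $x$ be hard and let $u$ be its last episode. The set $V_u$ contains every program in $\Omega$ for the at most $2/\beta$ pairs used by $x$ in rule (A). By Step 1 it contains a jury for $\phi_x$. Rule (C) therefore ensures that $\psi_u=\phi_x$ in the limit.

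Say that an episode $v$ in the group of $u$ *conflicts* with $u$ if eventually $\psi_u(y)$ and $\psi_v(y)$ are defined and different for some $y$. Fewer than $3h$ episodes conflict with $u$, as follows.

Suppose first that a conflicting $v$ ends. Apart from a set of measure at most $\beta/2$, the programs in its last jury $R_v$ give output $\psi_v(y)$ on $y$. If $\mu(R_v\cap V_u)>\beta$, rule (A) would eventually end $u$. Hence $v$ blocks $u$. Since rule (B) never ends $u$, there are fewer than $2h$ such $v$.

Now consider the conflicting episodes which never end, if there are any. Take a stage at which $\psi_u$ contains a pair witnessing the conflict with each of them, and let $R$ be the jury of $u$ at that stage. If $\mu(R\cap V_v)>\beta$ for one of them, rule (A) would eventually end $v$. By Lemma 1(c), there are fewer than $h$ such $v$.

*Step 4: A short program.* Number the groups in the order in which they become nonempty. Label the members of each group, in order of arrival, by the $q$ points of the plane over the integers modulo $g$. The lines through the label of $u$ with slopes $0,\dots,3h-1$ meet only at that point. So one of these lines carries no episode conflicting with $u$. (This use of lines is familiar from the superimposed codes of Kautz and Singleton, 1964.)

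Given $n$, the number of the group, and this line, an argument $y$ can be treated as follows. Run the construction until $\psi_v(y)$ becomes defined for some episode $v$ of that group on that line, and output the first value found. This is the amalgamation of programs used in inductive inference (e.g., Case and Smith, 1983). If $y$ is in the domain of $\phi_x$, the search succeeds because $u$ is on the line, and the output is correct by the choice of the line.

By (3) and Lemma 1(b), the number of possible choices of group and line is at most

$$\bigl(12nN/g^2+2^{n/2}\bigr)\cdot3hg=O(2^n/n^3).$$

A self-delimiting code for $n$ takes $2\log n+O(1)$ further bits. Optimality of $M$ now gives (2). ∎

## 4. Tables Which Require Large Samples

Strictness was used above to enumerate the function being represented. The next theorem shows that it is essential. A *table* is a finite function with values in $\{0,1\}$.

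THEOREM 2. *If $M$ is weakly optimal, there is a constant $c$ such that for every sufficiently large $n$, some table $\phi$ with $K(\phi)\le n$ has no representative sample of fewer than $2^{n-c}$ elements.*

A *cover* of a list of tables is a set of total functions such that each table is contained in one of them. The following lemma converts lower bounds on covers into tables of prescribed program length.

LEMMA 2. *Let $M$ be weakly optimal. Suppose that a fixed algorithm, given a number $b$ and a string $\pi$, produces a finite list of tables having no cover of fewer than $2^{b+1}$ functions. Then the list contains a table $\phi$ with*

$$b<K(\phi)\le b+2|\pi|+c,$$

*where $c$ depends only on $M$ and the algorithm.*

*Proof.* Adding a table raises the least size of a cover by at most one. So some initial part of the list has a least cover of exactly $2^{b+1}$ functions. The first such part and a least cover of it can be found by search, since the functions may be taken to be binary-valued and zero outside the arguments occurring in the list. Each function of the cover is specified by a self-delimiting code for $\pi$ followed by an index of exactly $b+1$ bits, from which $b$ can be read. The upper bound thus holds for every table in that part. If all of them had $K\le b$, the programs of length at most $b$, with their functions completed arbitrarily, would give a smaller cover. ∎

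Two published results are needed.

- Lovász (1978): If $w\ge2r$ and the $r$-subsets of a $w$-set are colored so that disjoint subsets have different colors, at least $w-2r+2$ colors occur.
- Wilson (1984): If $w\ge2$ and $N\ge3(w-1)$, a family of $w$-subsets of an $N$-set, any two of which share at least two points, has at most $\binom{N-2}{w-2}$ members.

The covering problem which arises below was studied for fixed $r$ by Frankl (1985). Here $r$ must be proportional to $N$.

*Proof of Theorem 2.* There is an integer $c_1\ge0$ such that, for all $k$ and all $i<2^k$, the total function "bit $i$ of the argument, or 0 if there is none" has a program of at most $b=k+c_1$ bits. For large $k$, put $N=2^k$, $r=2^{k-c_1-4}$, and $w=4r$. Identify $N$-bit arguments with subsets $Y$ of $\{0,\dots,N-1\}$. For each $r$-subset $R$ define

$$\phi_R(Y)=\begin{cases}1&\text{if }\#(R-Y)\le1,\\0&\text{if }R\cap Y=\varnothing,\end{cases}$$

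leaving $\phi_R$ undefined elsewhere. Each pair in $\phi_R$ contradicts the function "bit $i$" for at most one $i\in R$. So every sample $\xi$ of $\phi_R$ with fewer than $r$ elements has $K(\xi)\le b$.

Consider a cover of all the $\phi_R$ by $Q$ functions. If $\#(R\cap R')\le1$, then $\phi_R$ and $\phi_{R'}$ disagree at $Y=R-R'$. For $f$ in the cover, let $\mathcal W_f$ consist of the $w$-sets containing some $R$ with $\phi_R\subseteq f$. Any two members of $\mathcal W_f$ share at least two points, and $N\ge16r$, so Wilson's bound applies to $\mathcal W_f$.

On the other hand, color each $r$-subset $R$ of a given $w$-set by a function of the cover containing $\phi_R$. By Lovász's theorem, the $w$-set belongs to more than $2r$ of the families $\mathcal W_f$. Counting in two ways,

$$Q\ge2r\binom Nw\Big/\binom{N-2}{w-2}\ge2r\Bigl(\frac Nw\Bigr)^2=\frac{N^2}{8r}=2^{b+1}.$$

Lemma 2, with $\pi$ empty, yields an $R$ with $b<K(\phi_R)\le b+c_2$ for a fixed integer $c_2$. By Remark (i), every representative sample of $\phi_R$ has at least $r$ elements. Take $k=n-c_1-c_2$. ∎

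COROLLARY 2.1. *On an optimal machine, the worst-case size of a smallest representative sample is $\Theta(2^n)$ among functions with programs of at most $n$ bits, and $o(2^n)$ among functions with strict programs of at most $n$ bits.*

## 5. Relations Between Argument Length and Critical Sample Size

The arguments in Theorem 2 are about $2^n$ bits long. For short arguments a much better bound holds, at least on machines of the following kind.

DEFINITION. $M$ is *tabular* if every program which halts on an $m$-bit argument halts on all arguments of at most $m$ bits.

Any optimal machine becomes weakly optimal and tabular if, before answering, it runs the program on all arguments no longer than the given one. This leaves the programs for total functions unchanged. A learner using such a machine chooses only among completely specified tables.

The next theorem, like Schubert's Theorem 2, applies to *every* critical sample. Its proof uses majority votes of randomly chosen programs, as did Lipton and Young (1994). The covering problems in this section are also related to those for weak $\epsilon$-nets (Matoušek, 2002; Moran and Yehudayoff, 2017).

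THEOREM 3. *Let $M$ be weakly optimal and tabular. If $n=K(\phi)$ is sufficiently large, every critical sample of $\phi$ whose arguments have at most $m$ bits has fewer than*

$$16\cdot2^{\,n-n^2/(9(m+n))}$$

*elements.*

*Proof.* Let $\xi$ be a nonempty critical sample. Since the bound increases with $m$, assume that its longest argument has exactly $m$ bits. Put

$$d=\Bigl\lfloor\frac{n^2}{9(m+n)}\Bigr\rfloor,\qquad\Delta=2^{n-d+1},\qquad k=\lfloor n/2\rfloor,\qquad T=(n+1)2^k.$$

Suppose, for a contradiction, that $\#\xi\ge4\Delta$. Remark (iii) forces $d>0$, so $m\le n^2$. Also $d\le n/9$, so $T\le\Delta$ for large $n$.

Let $Y$ be the set of arguments of at most $m$ bits. With at most one exception, the programs $x_e$ of Remark (iii) halt on an $m$-bit argument, and hence throughout $Y$. Enumerate the programs of length at most $n$ which halt throughout $Y$. Let $S$ be the longest initial part of this enumeration whose length is a multiple $i\Delta$ of $\Delta$. Then $i<2^d$, and $S$ can be computed from $n$, $m$, and $i$. It contains at least $3\Delta$ of the $x_e$.

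Starting with $V=S$, remove the programs eliminated by an element of $\xi$ whenever they make up more than the fraction $2^{-k}$ of $V$. Each step removes at most one $x_e$. After $T$ steps $V$ would have fewer than $2^{n+1}e^{-(n+1)}<1$ members while still containing some $x_e$. So the process stops earlier, with $\#V\ge\Delta$.

Call $V\subseteq S$ *admissible* if $\#V\ge\Delta$ and $V$ consists of all members of $S$ which agree with one particular member on some set of at most $T$ arguments in $Y$. There are at most $2^E$ admissible sets, where $E=n+1+(m+1)T$. Let $\psi_V$ consist of the pairs with argument in $Y$ which eliminate at most the fraction $2^{-k}$ of $V$. It has just been shown that $\xi\subseteq\psi_V$ for some admissible $V$.

Put $j=\lceil(m+2)/(k-2)\rceil$, and draw $2j-1$ members of $S$ independently and uniformly. Their *vote* is the total function whose value at $y\in Y$ is the output given by at least $j$ of them; its value is 0 if there is no such output or if $y\notin Y$.

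Fix an admissible $V$. All draws lie in $V$ with probability at least $2^{-2jd}$. Given that they do, the vote fails on a particular pair of $\psi_V$ only if at least $j$ draws fail on it, which has probability at most $4^j2^{-kj}\le2^{-m-2}$. Since $\#Y<2^{m+1}$, the vote contains $\psi_V$ with unconditional probability at least $2^{-2jd-1}$.

Consequently $E\,2^{2jd+1}$ independent votes all fail to contain $\psi_V$ with probability at most $e^{-E}<2^{-E}$. Some list of that many votes therefore includes an extension of $\psi_V$ for every admissible $V$, and the first such list can be found from $n$, $m$, and $S$. A total extension of $\xi$ is then specified by $n$, $m$, $i$, and a position in the list. Weak optimality gives

$$n=K(\xi)\le d+\log E+2jd+O(\log n)\le n/2+(2j+1)d+O(\log n).$$

But $2j+1\le(4+o(1))(m+n)/n$, uniformly in $m$. The right side is thus at most $(17/18+o(1))n$, which is impossible for large $n$. Hence $\#\xi<4\Delta$, and the theorem follows. ∎

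The following lower bound does not require a tabular machine. It uses nearly opposite points on a sphere, a familiar source of graphs of large chromatic number (e.g., Feige, Langberg, and Schechtman, 2004).

THEOREM 4. *If $M$ is weakly optimal, there is a constant $c$ with the following property. Whenever $n$ and $\rho=m/n$ are sufficiently large, there is a table $\phi$ with $K(\phi)\le n$ and arguments of at most $m$ bits, all of whose representative samples have at least*

$$n^{-c}\,2^{\,n(1-512(\log\rho)/\rho)}$$

*elements.*

*Proof.* Assume $m\le n^3$; the table obtained for $m=n^3$ serves for larger $m$ after $c$ is increased. Put $\theta=4\sqrt{(\log\rho)/\rho}$ and $D=\lfloor m/\log\rho\rfloor$. Take $\rho$ so large that $\theta\le1/8$ and $3/\theta\le\rho$.

Let $Y$ be a maximal $\theta$-separated subset of the unit sphere in $\mathbb R^D$. Every unit vector is within $\theta$ of $Y$, and comparison of volumes gives $\#Y\le(3/\theta)^D\le2^m$. Name the points of $Y$ by $m$-bit strings. For each unit vector $u$, define a table on part of $Y$ by

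$$\phi_u(y)=\begin{cases}1&\text{if }\|y-u\|\le2\theta,\\0&\text{if }\|y+u\|\le2\theta.\end{cases}$$

First, these tables have no small cover. If $\phi_u$ and $\phi_{u'}$ are contained in the same function $f$, then $\|u+u'\|>\theta$, since otherwise they would disagree at a point of $Y$ within $\theta$ of $u$. So the convex hull of $\{0\}\cup\{u\mid\phi_u\subseteq f\}$ has diameter at most $\sqrt{4-\theta^2}$. By the isodiametric inequality (a ball has the greatest volume for its diameter), it occupies at most the fraction $(1-\theta^2/4)^{D/2}$ of the unit ball. The hulls belonging to a cover fill the ball. Hence every cover has at least $e^{D\theta^2/8}\ge2^n$ members.

Second, all small samples of these tables are contained in a few functions. Let $N=2^k$, where $k=n-O(\log n)$ with $k\le n$ will be fixed below, and put $\tau=\sqrt{32\theta^2\ln(2N)}$. A standard Gaussian vector $G$ determines the function on $Y$ which is 1 if $G\cdot y>0$ and 0 otherwise.

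Consider at most $N$ pairs of some $\phi_u$. Each is satisfied if $G\cdot v>0$, for a certain unit vector $v=\pm y$ within $2\theta$ of $u$. Write $v=\alpha u+v'$ with $v'\perp u$, so that $\alpha\ge1/2$ and $\|v'\|\le2\theta$. Then

$$\Pr[G\cdot v'\le-\tau/2]\le e^{-\tau^2/(32\theta^2)}=\frac1{2N},\qquad
\Pr[G\cdot u\ge\tau]\ge\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}}\ge\frac{e^{-\tau^2}}7.$$

The variable $G\cdot u$ is independent of the collection of all the $G\cdot v'$. So all the given pairs are satisfied with probability at least $p=(2N)^{-32\theta^2}/14$.

Let $s=\lfloor\log(pN/(m+2))\rfloor$. Then

$$s\ge n\bigl(1-512(\log\rho)/\rho\bigr)-O(\log n)>0.$$

There are at most $2^{(m+2)2^s}\le2^{pN}$ tables of at most $2^s$ pairs with $m$-bit arguments. If such a table is a sample of some $\phi_u$, then $N$ independent choices of $G$ all fail on it with probability at most $e^{-pN}$. Some choice of $N$ vectors therefore succeeds on all these samples.

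It follows that there exist, on $m$-bit arguments, $2^k$ complete tables and a finite list of further tables with two properties: the list has no cover of fewer than $2^n$ functions, and every sample of at most $2^s$ pairs from a listed table is contained in one of the complete tables. The first such configuration can be found by finite search from a code for $(n,m,k,s)$ of $O(\log n)$ bits.

Its complete tables, extended by zero, have programs of at most $k+c_1\log n$ bits. Put $b=n-\lceil c_2\log n\rceil$ and $k=b-\lceil c_1\log n\rceil$. For a large enough constant $c_2$, Lemma 2 gives a listed table $\phi$ with $b<K(\phi)\le n$. Each of its samples of at most $2^s$ pairs has $K\le b$, and so is not representative. ∎

COROLLARY 4.1. *Let $M$ be weakly optimal and tabular, and let $m=m(n)$. The greatest size of a critical sample with $K\le n$ and arguments of at most $m$ bits is $2^{n-o(n)}$ if and only if $m/n\to\infty$.*

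Indeed, sufficiency is Theorem 4. Along any subsequence on which $m/n$ is bounded, apply Remark (iii) to samples with $K\le n/2$ and Theorem 3 to the rest.

## 6. Concluding Remarks

On optimal machines, Schubert's count of one example per competing program has the correct order for programmable functions in general, but is too large by an unbounded factor for functions given by strict programs. On weakly optimal tabular machines it is too large by an exponential factor when argument length is linear in program length.

Three questions remain. No claim is made that the factor $\sqrt n/\log n$ in Theorem 1 is best possible. Theorem 3 has not been proved for machines which are not tabular. Finally, for large $m/n$ the reductions of the exponent in Theorems 3 and 4 differ by a factor of order $\log(m/n)$, apart from an additive term $O(\log n)$.

## References

Balbach, F. J. (2008), Measuring teachability using variants of the teaching dimension, *Theoret. Comput. Sci.* **397**, 94–113.

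Case, J. and Smith, C. (1983), Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25**, 193–220.

Feige, U., Langberg, M., and Schechtman, G. (2004), Graphs with tiny vector chromatic numbers and huge chromatic numbers, *SIAM J. Comput.* **33**, 1338–1368.

Frankl, P. (1985), On the chromatic number of the general Kneser-graph, *J. Graph Theory* **9**, 217–220.

Gao, Z., Ries, C., Simon, H. U., and Zilles, S. (2017), Preference-based teaching, *J. Mach. Learn. Res.* **18**(31), 1–32.

Goldman, S. A. and Kearns, M. J. (1995), On the complexity of teaching, *J. Comput. System Sci.* **50**, 20–31.

Hernández-Orallo, J. and Telle, J. A. (2018), Finite biased teaching with infinite concept classes, arXiv:1804.07121.

Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

Kautz, W. H. and Singleton, R. C. (1964), Nonrandom binary superimposed codes, *IEEE Trans. Inf. Theory* **10**, 363–377.

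Kierstead, H. A. (1998), On-line coloring $k$-colorable graphs, *Israel J. Math.* **105**, 93–104.

Kushilevitz, E., Linial, N., Rabinovich, Y., and Saks, M. (1996), Witness sets for families of binary vectors, *J. Combin. Theory Ser. A* **73**, 376–380.

Lipton, R. J. and Young, N. E. (1994), Simple strategies for large zero-sum games with applications to complexity theory, *in* "Proc. 26th ACM Symposium on Theory of Computing," 734–740.

Lovász, L. (1978), Kneser's conjecture, chromatic number, and homotopy, *J. Combin. Theory Ser. A* **25**, 319–324.

Lovász, L., Saks, M., and Trotter, W. T. (1989), An on-line graph coloring algorithm with sublinear performance ratio, *Discrete Math.* **75**, 319–325.

Matoušek, J. (2002), A lower bound for weak $\epsilon$-nets in high dimension, *Discrete Comput. Geom.* **28**, 45–48.

Moran, S. and Yehudayoff, A. (2017), On weak $\epsilon$-nets and the Radon number, arXiv:1707.05381.

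Schubert, L. K. (1974), Representative samples of programmable functions, *Information and Control* **25**, 30–44.

Wilson, R. M. (1984), The exact bound in the Erdős–Ko–Rado theorem, *Combinatorica* **4**, 247–257.
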